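# Guarded FedSU: Tight Convergence Rates for Federated Learning with Speculative Updating

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSU saves communication by moving a parameter along a stored slope and checking the prediction error at ever longer intervals. Its convergence theorem states an $O(T^{-1/2})$ rate for the squared gradient norm after $T$ rounds, assuming bounded gradients. The general theory of stale gradients points to $O(1/N)$, where $N$ counts the messages of a parameter that speculates throughout. We improve on both by adding a guard that interrupts speculation when the model slows down. For smooth non-convex losses that are bounded below, exact gradients, and checking periods $\lceil m^a\rceil$ with $0\le a\le1$, we prove that the worst-case rate of the guarded method is $\Theta(1/T+N^{-3/2})$. This is $T^{-3/4}$ for the periods used in FedSU, and the optimal $1/T$ exactly when $a\le1/2$. For unbiased gradients of bounded variance, client momentum gives the same upper bound plus the usual SGD noise term, with the gradient norm truncated at the target accuracy. Neither result assumes bounded gradients or similar clients. We also show that FedSU cannot beat $1/N$ without a guard, and that without momentum it can fail to converge under noise.**

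## I. Introduction

In Federated Learning (FL) [2], clients train a shared model by exchanging updates with a server, often over slow links. Yu et al. [1] observed that many parameters evolve almost linearly for long stretches, and designed FedSU to exploit this. A parameter diagnosed as linear follows its last synchronized slope. Its prediction error is aggregated only when a *no-checking period* expires, and each passed check makes the next period one round longer.

Theorem 1 of [1] concerns a $\beta$-smooth loss $F$ with initial gap $\Delta$ and gradients bounded by $\sigma$. For a constant step size $\eta$ and an error threshold $T_{\mathcal S}$, it states

$$\frac1T\sum_k\mathbb E\|\nabla F(x_k)\|^2\le\frac{4\Delta}{\eta T}+4\sigma^2\beta^2T_{\mathcal S}^2\eta^2+2\sigma^2\beta\eta. \tag{1}$$

This gives $O(T^{-1/2})$ at best, even for exact gradients.

Improving it raises two challenges. First, nobody sees the global error during a no-checking period, so a parameter may move uphill for many rounds. Second, a parameter with a negligible slope may stay idle long after its gradient has become large.

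For the first challenge, we charge the loss in a failed period to the progress verified by earlier checks. This permits step sizes far larger than the inverse of the period length. For the second, we add a *guard* that reacts to the norm of the last model update, which every client already knows.

Let $N$ be the number of messages of a parameter that speculates for all $T$ rounds, with periods $\lceil m^a\rceil$, $0\le a\le1$. For exact gradients and constant $T_{\mathcal S}$, the guarded method returns a point with

$$\|\nabla F(\hat x)\|^2=O\big(\beta\Delta\,(T^{-1}+N^{-3/2})\big),$$

whatever linearity detector it uses. Theorem 1 also gives a stochastic version, which uses momentum and truncates the gradient norm at the target accuracy. Theorem 2 shows that the exponent $3/2$ is sharp. The improved rates require changing FedSU: Theorem 3 and Proposition 1 show what fails without the guard and without momentum.

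## II. Background

### A. Speculative Updating Basics

There are $n$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_iF_i$. All clients take part in rounds $k=0,\dots,T-1$, where $T\ge2$. Client $i$ computes a gradient estimate $g_k^i$, and $g_k$ is the mean over clients. The shared model follows

$$x_{k+1}=x_k-\eta u_k.$$

We write $v_k$ for the vector that a full synchronization would reveal. In FedSU, $v_k=g_k$.

**Phases.** The history of each parameter $j$ splits into *phases*. A phase opens with a round $t$ in which the parameter is synchronized. This fixes the slope $s=v_t^j$, and $u_k^j=s$ throughout the phase.

A *detector* then decides whether to flag the parameter as linear. If it does not, the phase ends. If it does, no-checking periods of $p_1,p_2,\dots$ rounds follow. In the last round $k$ of each period the clients aggregate their errors, and the phase continues if

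$$\Big|\sum_{r=t}^{k}(v_r^j-s)\Big|\le T_{\mathcal S}|s|. \tag{2}$$

Otherwise the next round opens a new phase. As in Algorithm 1 of [1], the error is only a signal and is never added back to the model. We let equality pass in (2), so an exact prediction is always accepted. Our upper bounds also hold for the strict test.

**Schedules.** We call the synchronized round period 0 and set $p_0=1$. We assume $p_{m-1}\le p_m\le2p_{m-1}$ and define

$$\ell_m=\sum_{i<m}p_i,\qquad N=\min\{m:\ell_m\ge T\},\qquad P=p_{N-1},\qquad \kappa=\max_{1\le m<N}\frac{p_m^3}{\ell_m}.$$

A parameter that speculates throughout is transmitted at most $N$ times.

The *power schedule* with exponent $a\in[0,1]$ has $p_m=\lceil m^a\rceil$ for $m\ge1$. FedSU corresponds to $a=1$. Since $i\,m^{a-1}\le p_i\le2m^a$ for $1\le i\le m$, we have

$$\tfrac14m^{1+a}\le\ell_m\le2m^{1+a},\qquad N=\Theta\big(T^{1/(1+a)}\big),\qquad \kappa\le32\max\{1,N^{2a-1}\}. \tag{3}$$

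### B. Prior Arts and Their Limitations

The closest general theory concerns stale gradients. With delay $\tau$, Stich and Karimireddy [3] obtain a noise-free term $O(\beta\Delta\tau/T)$ using step sizes of order $1/(\beta\tau)$. Wu et al. [4] allow delays of order $k^b$ with $b<1$. They prove the rate $O(T^{-(1-b)})$ and show that it is optimal for their methods under adversarial delays. Even if only the no-checking period is counted as delay, these bounds amount to $O(1/N)$ for power schedules.

Sharper analyses of asynchronous SGD [5]–[7] replace the maximum delay by the average delay or the number of concurrent workers. This does not help in FedSU, where all parameters can be stale in nearly all rounds.

Lazy aggregation [8], [9] attains $O(1/T)$ with exact gradients, and hard-threshold sparsification [10] keeps the compression error bounded. Both evaluate a trigger in every round, and their proofs rely on the resulting control of the error. Error feedback with momentum [11] handles noise without bounded gradients. When a fraction $\delta$ of the coordinates is sent, its noise-free term is of order $1/(\delta T)$, which is unavoidable for general contractive compressors [12]. At $\delta=N/T$ this is again $1/N$.

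**Objective.** We seek the exact dependence of the rate on the checking schedule. Table I summarizes the answer.

*TABLE I: Squared gradient norm with exact gradients and power schedules.*

| Analysis | General form | $p_m=m$ | $p_m=\lceil\sqrt m\rceil$ |
|---|---|---|---|
| Bound (1), bounded gradients | – | $T^{-1/2}$ | – |
| Delay bounds [3], [4] with delay $P$ | $1/N$ | $T^{-1/2}$ | $T^{-2/3}$ |
| This paper, no guard (tight) | $1/N$ | $T^{-1/2}$ | $T^{-2/3}$ |
| This paper, with a guard (tight) | $1/T+N^{-3/2}$ | $T^{-3/4}$ | $T^{-1}$ |

## III. Motivation

### A. What the Error Check Controls

The proof of (1) compares the model with a virtual SGD sequence and bounds their distance through the error test. However, (2) is known only at passed checks. It says nothing about the rounds between checks, or about the period that ends in a failure. Errors discarded in earlier phases also remain part of that distance. We therefore work with the real iterates and use (2) only where it has been verified.

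### B. Insight and Challenges

A parameter reaches a long period only after a much longer stretch of correct predictions. Suppose that $\ell$ rounds with slope $s$ have been verified, and that the next period, of length $p$, fails. With exact gradients, the verified rounds contribute about $\eta\ell s^2$ to the descent. The failed period loses at most about $\eta|s|p^{3/2}D$, where $D^2$ sums the squared increments of the partial derivative. Now

$$|s|\,p^{3/2}D\le\tfrac14\ell s^2+\frac{p^3}{\ell}D^2.$$

Each phase has only one unverified period, so no increment is charged twice. Smoothness bounds the sum of all squared increments by $\eta^2\beta^2\sum_k\|u_k\|^2$. The natural step size is thus of order $1/(\beta\sqrt\kappa)$, in place of $1/(\beta P)$.

**Challenges.** This argument bounds the speed of the model, but an idle parameter can hide a large gradient. In addition, the length of a phase depends on the noise, which can bias the updates. The next section addresses both issues.

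## IV. Solution

### A. Guarding Against Idle Speculation

A guard acts at the start of a round $k\ge1$. We use two versions.

**Record guard.** Call a round *full* if every parameter is synchronized in it. Round 0 is full. Let

$$\mu_k=\min\{\|u_r\|:r<k,\ r\text{ full}\}.$$

If $\|u_{k-1}\|<\mu_k/2$, all running phases end, so round $k$ is full. The output is $\hat x=x_r$ for a full round $r$ attaining $\mu_T$. This guard has no tuning parameter.

**Target guard.** Fix a target $\lambda\in(0,\infty]$ and a length $H\ge0$. If $\|u_{k-1}\|<\lambda$, we end each phase that would spend round $k$ in a period $m\ge1$ with $p_m>H$. Speculation is unrestricted while $\|u_{k-1}\|\ge\lambda$. For $H\ge P$ this guard never ends a phase.

### B. Smoothing the Noise with Client Momentum

For $\alpha\in(0,1]$, each client keeps a moving average of its gradient estimates and uses it for both synchronizations and checks. The mean over clients satisfies

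$$v_k=(1-\alpha)v_{k-1}+\alpha g_k,\qquad v_{-1}=0.$$

FedSU is the case $\alpha=1$. The use of client momentum to control noise in a biased communication scheme follows Fatkhullin et al. [11].

### C. Convergence Analysis

**Assumption 1.** (Smoothness) *The gradient of $F$ is $\beta$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.*

**Assumption 2.** (Gradient Error) *We have $g_k=\nabla F(x_k)+\xi_k+b_k$, where $\{\xi_k\}$ is a martingale difference sequence, $\mathbb E\|\xi_k\|^2\le\nu^2$ and $\mathbb E\|b_k\|^2\le\omega^2$.*

The analysis in [1] takes one iteration per round. In that setting, independent unbiased client gradients of variance at most $\sigma^2$ give $\nu^2=\sigma^2/n$ and $\omega=0$, however different the clients are.

The term $b_k$ covers local training. Let $g_k^i$ average the stochastic gradients along $K$ local steps of size $\gamma$. If these gradients have norm at most $\sigma$, the local iterates stay within $\gamma K\sigma$ of $x_k$. For $\beta$-smooth $F_i$, Assumption 2 then holds with $\nu^2=\sigma^2/(nK)$ and $\omega=\beta\gamma K\sigma$.

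**Theorem 1.** (Convergence Property) *Let $\theta=\max\{1,T_{\mathcal S}\}$. Suppose that Assumption 1 holds and*

$$\eta\beta\le\min\Big\{\frac{\alpha}{80\theta},\ \frac1{12\sqrt\kappa}\Big\}. \tag{4}$$

*Then the following hold for every detector.*

*(i) With the target guard and under Assumption 2,*

$$\frac1T\sum_{k<T}\mathbb E\min\{\|\nabla F(x_k)\|^2,\lambda^2\}\le450\,(\theta^2+\eta^2\beta^2H^2)\Big(\frac{\Delta}{\eta T}+27\theta(\alpha\nu^2+\omega^2)\Big). \tag{5}$$

*(ii) With the record guard and $\alpha=1$, every run satisfies*

$$\|\nabla F(\hat x)\|^2\le\frac{50\Delta}{\eta T}+1002\,\theta\max_{k<T}\|g_k-\nabla F(x_k)\|^2. \tag{6}$$

*Proof.* Write $h_k=\nabla F(x_k)$ and $z_k=v_k-h_k$, and put

$$U=\sum_{k<T}\|u_k\|^2,\qquad Z=\sum_{k<T}\|z_k\|^2.$$

Smoothness gives

$$\sum_{k<T}\|h_{k+1}-h_k\|^2\le\eta^2\beta^2U. \tag{7}$$

Splitting a stale error into increments is standard in delay analysis. Our additional step is to offset it against the verified part of the phase.

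**Step 1: a single phase.** Fix a parameter and omit its index. Consider a phase $I$ with first round $t$, slope $s$ and length $\ell$. It may have been ended by the detector, a failed check, a guard or the horizon.

Let $I_0,\dots,I_M$ be its periods, so that $M<N$. All but the last are complete, and (2) holds at their ends. For period 0 this is because $v_t=s$. Define

$$D^2=\sum_{k,k+1\in I}(h_{k+1}-h_k)^2,\qquad \zeta^2=\sum_{k\in I}z_k^2.$$

Let $D_m^2$ be the part of $D^2$ with $k,k+1\in I_{m-1}\cup I_m$.

For $1\le m\le M$, subtracting two partial sums gives $|\sum_{r\in I_{m-1}}(v_r-s)|\le2\theta|s|$. By Cauchy–Schwarz, any two values of $h$ on $I_{m-1}\cup I_m$ differ by at most $\sqrt{2p_m}\,D_m$. Comparing $h_k$ with the mean of $h$ over $I_{m-1}$, we obtain

$$|h_k-s|\le\sqrt{2p_m}\,D_m+\frac1{p_{m-1}}\Big(2\theta|s|+\sum_{r\in I_{m-1}}|z_r|\Big)\qquad(k\in I_m). \tag{8}$$

Let $R=\sum_{k\in I}(h_k-s)$ and $\Lambda=\max\{10\theta,\sqrt{2\kappa}\}$. We claim that

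$$|R|\le\tfrac12\ell|s|+\sqrt\ell\,Y,\qquad\text{where } Y=\Lambda D+\sqrt{10\theta}\,\zeta. \tag{9}$$

Suppose first that $\ell<10\theta$. Since $s=h_t+z_t$, each $k\in I$ has $|h_k-s|\le\sqrt\ell D+\zeta$. Hence $|R|\le\sqrt\ell(\ell D+\sqrt\ell\,\zeta)\le\sqrt\ell\,Y$.

Suppose next that $\ell\ge10\theta$, so $M\ge1$. By (2), the periods before $I_M$ contribute at most $\theta|s|+\sqrt\ell\,\zeta$ to $|R|$. By (8) and $|I_M|\le p_M\le2p_{M-1}$, the last period contributes at most

$$\sqrt{2p_M^3}\,D+4\theta|s|+2\sqrt\ell\,\zeta.$$

Since $p_M^3\le\kappa\ell$, $5\theta\le\ell/2$ and $3\le\sqrt{10\theta}$, the claim follows.

Combining (9) with $\sqrt\ell|s|Y\le\ell s^2/4+Y^2$ yields

$$\sum_{k\in I}h_ks=\ell s^2+sR\ge\tfrac14\ell s^2-2\Lambda^2D^2-20\theta\zeta^2. \tag{10}$$

**Step 2: the speed of the model.** Sum (10) over all phases of all parameters. Condition (4) implies $\Lambda\eta\beta\le1/8$, so (7) gives

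$$\sum_{k<T}\langle h_k,u_k\rangle\ge\Big(\frac14-\frac1{32}\Big)U-20\theta Z.$$

On the other hand, summing $F(x_{k+1})\le F(x_k)-\eta\langle h_k,u_k\rangle+\frac{\beta\eta^2}2\|u_k\|^2$ and using $\eta\beta\le1/80$ gives

$$\sum_{k<T}\langle h_k,u_k\rangle\le\frac\Delta\eta+\frac U{160}.$$

As $\frac14-\frac1{32}-\frac1{160}>\frac15$, we conclude that

$$U\le\frac{5\Delta}\eta+100\theta Z. \tag{11}$$

**Step 3: proof of (ii).** A full round has $\|u_k\|\ge\mu_T$. In any other round the guard has not acted, so $\|u_{k-1}\|\ge\mu_k/2\ge\mu_T/2$. Therefore $T\mu_T^2\le5U$.

Let $e=\max_{k<T}\|g_k-h_k\|$. Since $\alpha=1$, we have $Z\le Te^2$ and $\|\nabla F(\hat x)\|^2\le2\mu_T^2+2e^2$. Substituting (11) proves (6).

**Step 4: the momentum error.** Unrolling the recursion for $v_k$ gives

$$z_k=\bar\xi_k+\bar b_k-\sum_{r=1}^k(1-\alpha)^{k-r+1}(h_r-h_{r-1})-(1-\alpha)^{k+1}h_0,$$

where $\bar\xi_k=\alpha\sum_{r\le k}(1-\alpha)^{k-r}\xi_r$ and $\bar b_k$ is defined likewise.

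Put $W=\sum_{k<T}(\|\bar\xi_k\|^2+\|\bar b_k\|^2)$. Orthogonality of martingale differences gives $\mathbb E\|\bar\xi_k\|^2\le\alpha\nu^2$, and convexity gives $\mathbb E\|\bar b_k\|^2\le\omega^2$. Hence

$$\mathbb EW\le T(\alpha\nu^2+\omega^2). \tag{12}$$

By Young's convolution inequality and (7), the squared norms of the third term of $z_k$ sum to at most $\eta^2\beta^2U/\alpha^2$. Those of the fourth sum to at most $\|h_0\|^2/\alpha\le2\beta\Delta/\alpha$. Using (4),

$$Z\le4W+\frac{4\eta^2\beta^2}{\alpha^2}U+\frac{8\beta\Delta}\alpha\le4W+\frac U{1600\theta^2}+\frac\Delta{10\theta\eta}.$$

Inserting this into (11) gives $\frac{15}{16}U\le15\Delta/\eta+400\theta W$. With $Q=\Delta/\eta+27\theta W$, it follows that

$$U\le16Q,\qquad Z\le Q/5. \tag{13}$$

**Step 5: proof of (i).** Return to a single phase, and call period $m$ *short* if $m=0$ or $p_m\le H$. In period 0 we have $h_t^2\le2s^2+2z_t^2$. In a short period $m\ge1$, inequality (8) gives

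$$h_k^2\le27\theta^2s^2+6HD_m^2+\frac3{p_{m-1}}\sum_{r\in I_{m-1}}z_r^2.$$

Here $|I_m|\le\min\{H,2p_{m-1}\}$, and $\sum_mD_m^2\le2D^2$. The sum of $h_k^2$ over the short periods of the phase is therefore at most

$$27\theta^2\ell s^2+12H^2D^2+8\zeta^2.$$

If $k=0$ or $\|u_{k-1}\|<\lambda$, every parameter spends round $k$ in a short period. In every other round, $\lambda^2\le\|u_{k-1}\|^2$. Summing over all phases and using (7) and (13),

$$\sum_{k<T}\min\{\|h_k\|^2,\lambda^2\}\le(1+27\theta^2+12\eta^2\beta^2H^2)U+8Z\le450(\theta^2+\eta^2\beta^2H^2)Q.$$

Taking expectations and applying (12) proves (5). □

**Corollary 1.** (Rates) *Let Assumption 1 hold, let $T_{\mathcal S}$ be a constant, and use a power schedule. Put*

$$\eta_0=\frac1\beta\min\Big\{\frac1{80\theta},\frac1{12\sqrt\kappa}\Big\},\qquad \eta_1=\min\Big\{\eta_0,\sqrt{\frac{\Delta}{\beta\nu^2T}}\Big\}.$$

*(a) With exact gradients, $\alpha=1$, $\eta=\eta_0$ and the record guard,*

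$$\|\nabla F(\hat x)\|^2=O\Big(\frac{\beta\Delta}T+\frac{\beta\Delta}{N^{3/2}}\Big).$$

*(b) Under Assumption 2, with $\eta=\eta_1$, $\alpha=80\theta\eta\beta$ and the target guard with $H=1/(\eta\beta)$, the left side of (5) is*

$$O\Big(\frac{\beta\Delta}T+\frac{\beta\Delta}{N^{3/2}}+\sqrt{\frac{\beta\Delta\nu^2}T}+\omega^2\Big).$$

*(c) Under Assumption 2, with no guard, $\eta=\min\{\eta_1,1/(\beta P)\}$ and $\alpha=80\theta\eta\beta$ (or $\alpha=1$ if $\nu=0$),*

$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(x_k)\|^2=O\Big(\frac{\beta\Delta}N+\sqrt{\frac{\beta\Delta\nu^2}T}+\omega^2\Big).$$

*Proof.* By (3), $\sqrt\kappa/T=O(1/T+N^{-3/2})$ and $P/T=O(1/N)$. Substitute the parameters into Theorem 1, taking $\lambda=\infty$ and $H=P$ for (c). □

The truncation in (5) does not weaken the usual probability guarantee at the target. By Markov's inequality, a uniformly chosen iterate has gradient norm at least $\lambda$ with probability at most the right side of (5) divided by $\lambda^2$.

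In particular, take $a\le1/2$ and one stochastic gradient per client per round. Then

$$T=O\Big(\frac{\beta\Delta}{\lambda^2}+\frac{\beta\Delta\sigma^2}{n\lambda^4}\Big)$$

rounds reach the target with constant probability. This is the complexity of fully synchronized SGD, and it matches the lower bounds of [13], [14]. For $a=1/2$ it holds although a no-checking period may last $\Theta(T^{1/3})$ rounds.

## V. Implementation

**Overview.** Both guards depend only on past model updates. All clients therefore reach the same decision without an extra message, and their masks stay identical. Momentum takes one more vector per client. Tolerating unchecked steps until a progress test calls for a safe step is reminiscent of the watchdog technique [15], though our guards use no function values.

**Complexity analysis.** The extra computation and memory are $O(d)$. Under a power schedule, (3) shows that a phase of length $\ell$ sends at most $(4\ell)^{1/(1+a)}$ values per client. By concavity, if the mean phase length is $L$, each client uploads an $O(L^{-a/(1+a)})$ fraction of the $dT$ values sent under full synchronization.

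The target guard interrupts only phases that are already well compressed. Under a power schedule, a phase interrupted at period $m$ has sent $m$ values in at least $\ell_m\ge mp_m/8>mH/8$ rounds.

When the record guard acts in round $k$, either $\|v_k\|\le3\mu_k/4$ or $\|v_k-u_{k-1}\|>\mu_k/4$. The first case occurs at most $\log_{4/3}(\mu_1/\mu_T)$ times. The second exposes a substantial misprediction.

These savings depend on the trajectory. We claim no reduction in traffic when parameters do not stay linear.

## VI. Evaluation

We evaluate the bounds analytically, first showing that they are tight and then removing each added component.

### A. Setup

In Theorems 2 and 3 there is one client, gradients are exact, $\alpha=1$ and $x_0=0$. The detector flags every parameter in round 0 and is arbitrary afterwards. The schedule, the threshold $T_{\mathcal S}\ge0$ and the step size $\eta>0$ are arbitrary. The loss and its dimension may depend on these choices and on $T$. We use two published results.

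**Fact 1.** (Interpolation; [16, Theorem 7], restated in [17, Theorem 1]) *Suppose that finitely many triples $(y_i,G_i,f_i)$ satisfy, for all $i,j$,*

$$f_i-f_j-\tfrac12\langle G_i+G_j,y_i-y_j\rangle\ge\frac{\|G_i-G_j\|^2}{4\beta}-\frac\beta4\|y_i-y_j\|^2. \tag{14}$$

*Then some $\beta$-smooth $F$ has $F(y_i)=f_i$, $\nabla F(y_i)=G_i$ and $\min F=\min_i\big(f_i-\|G_i\|^2/(2\beta)\big)$.*

**Fact 2.** (Chain function; [13], with the constants of [14, Lemma 2]) *For each $d$ there is a 152-smooth $\Phi:\mathbb R^d\to\mathbb R$ with $\Phi(0)-\inf\Phi\le12d$ and the following property. If $x$ is supported on the first $i<d$ coordinates, then $\nabla\Phi(x)$ is supported on the first $i+1$ coordinates and has norm greater than 1.*

### B. End-to-End Tightness

We construct a loss on which the model travels in a straight line. In each long period, one parameter meets an adverse gradient that cancels the progress of all the others. The disturbance vanishes before that parameter is next synchronized.

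**Theorem 2.** (Sharp Exponent) *In the setup above, use the record guard, or the target guard with $\lambda^2\le\beta\Delta/(31N^{3/2})$. There is a loss on $\mathbb R^{N+1}$ satisfying Assumption 1 for which*

$$\|\nabla F(x_k)\|^2\ge\frac{\beta\Delta}{62N^{3/2}}\qquad\text{for all }k<T.$$

*Proof.* Let $e_0,\dots,e_N$ be the standard basis, and set

$$\rho^2=\frac{\beta\Delta}{31N^{3/2}},\qquad u=\frac\rho{\sqrt{2N}}\sum_{m<N}e_m+\frac\rho{\sqrt2}e_N,\qquad A=2\sqrt{2N}\rho,\qquad q=\frac{8\sqrt{2N}}\beta.$$

Note that $\|u\|=\rho$.

For $m<N$, we define a function $\psi_m$ that vanishes outside $J_m=[\eta\ell_m,\eta\ell_{m+1}]$. If $|J_m|<q$, let $\psi_m=0$. Otherwise cut $J_m$ into $\lfloor|J_m|/q\rfloor$ equal pieces, each of length in $[q,2q)$. On each piece, let $\psi_m$ be the symmetric tent of height $A$ that vanishes at both ends. For $0\le t\le\eta\ell_N$, put

$$y(t)=-tu,\qquad G(t)=u-\sum_{m<N}\psi_m(t)e_m,\qquad f(t)=-\int_0^t\langle G(r),u\rangle\,dr.$$

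**Smoothness.** The tents have disjoint interiors, so $G$ is Lipschitz with constant $2A/q=\beta\rho/2$. Take two times and let $w$ be the distance between the corresponding points $y$. The right side of (14) is then at most $-3\beta w^2/16$.

Up to sign, the left side is the error of the trapezoid rule for $\langle G,u\rangle$. For a $c$-Lipschitz integrand on an interval of length $l$, this error is at most $cl^2/4$. Here $c=\beta\rho^2/2$ and $l=w/\rho$, so the left side is at least $-\beta w^2/8$.

Thus (14) holds, and Fact 1 gives a $\beta$-smooth $F$ interpolating $(y,G,f)$ at the times $\eta k$, $0\le k<T$.

**Initial gap.** Over a complete tent of length $l$, the integral of $\langle G,u\rangle$ is

$$\rho^2l-\frac\rho{\sqrt{2N}}\cdot\frac{Al}2=0.$$

Only the intervals without tents and at most one incomplete tent contribute to $f(t)$. Their total length is at most $(N+1)q\le2Nq$, and $\langle G,u\rangle\le\rho^2$ everywhere. Hence

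$$f(t)\ge-2Nq\rho^2\ge-23N^{3/2}\rho^2/\beta.$$

Also $\|G(t)\|\le\rho+A\le4\sqrt N\rho$. Since $F(0)=0$, Fact 1 gives

$$F(0)-\min F\le(23N^{3/2}+8N)\rho^2/\beta\le\Delta.$$

**Trajectory.** We show by induction that $u_k=u$. First, $u_0=G(0)=u$. Suppose that all updates before round $k$ equal $u$. Then $v_r=G(\eta r)$ for $r\le k$, and neither guard has acted, because every update has norm $\rho$.

Coordinate $N$ of $G$ is constant. For $m<N$, coordinate $m$ of $G(\eta r)$ can differ from that of $u$ only when $\ell_m<r<\ell_{m+1}$. Parameter $m$ is flagged in round 0 and passes all checks before period $m$ with zero error. It is therefore not synchronized in those rounds. Every slope it adopts equals the corresponding coordinate of $u$, and so $u_k=u$.

The last coordinate of $\nabla F(x_k)$ thus always equals $\rho/\sqrt2$, which proves the theorem. □

### C. Ablation Study

**Theorem 3.** (Removing the Guard) *In the setup above and without a guard, some loss satisfying Assumption 1 has $\|\nabla F(x_k)\|^2>\beta\Delta/(1824N)$ for all $k<T$. With either guard, the same holds with $T$ in place of $N$.*

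*Proof.* Let $F(x)=\frac{\beta c^2}{152}\Phi(x/c)$, where $c^2=152\Delta/(12\beta d)$. By Fact 2, Assumption 1 holds, and $\|\nabla F(x)\|^2>\beta\Delta/(1824d)$ whenever the last coordinate of $x$ is zero.

With or without a guard, $x_k$ is supported on the first $k$ coordinates. Taking $d=T$ proves the second statement.

Without a guard, we claim that for each $m\ge1$, only the first $m$ parameters can move before round $\ell_{m+1}$. This holds for $m=1$, since all other parameters are flagged in round 0 with slope zero. Suppose that it holds for $m$. Then all gradients before round $\ell_{m+1}$ vanish beyond coordinate $m+1$. The parameters beyond that coordinate pass the check after period $m$ and stay still during period $m+1$. This proves the claim.

Since $T\le\ell_N$, only the first $N-1$ parameters ever move. Taking $d=N$ finishes the proof. □

Together with Corollary 1, these theorems determine the worst case over losses and detectors, for exact gradients, power schedules and the best constant step size. It is $\Theta(\beta\Delta/N)$ without a guard, and

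$$\Theta\big(\beta\Delta\,(T^{-1}+N^{-3/2})\big)=\Theta\Big(\beta\Delta\,T^{-\min\{1,\ 3/(2+2a)\}}\Big)$$

with the record guard. The rate $1/T$ is attained exactly when $a\le1/2$.

We finally remove momentum. For $\alpha=1$, the noise term in (5) does not shrink with $\eta$. The next example shows that such a floor can really occur.

**Proposition 1.** (Removing Momentum) *Run the procedure of Sec. II-A with $v_k=g_k$, $p_m=m$, $T_{\mathcal S}=1$, no guard and a detector that always flags. There is a smooth convex loss on $\mathbb R$, bounded below and with bounded unbiased stochastic gradients, for which*

$$\liminf_{\eta\to0}\ \inf_{k\ge0}\ \mathbb E|F'(x_k)|^2\ge\frac1{100}.$$

*Proof.* Let $F'(x)=\frac1{10}\max\{-1,\min\{x,1\}\}$ and $x_0=2$. Add independent noise equal to $-1.1$ with probability $0.9$ and to $9.9$ with probability $0.1$. The noise has mean zero. While $x_k\ge1$, the stochastic gradient is $-1$ or $10$ with these probabilities.

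Consider the process that always receives these two values. It agrees with the real process until the iterate first drops below 1, and its phases are independent and identically distributed.

In a phase with slope $s$, let $X$ count the speculative rounds up to and including the first draw different from $s$. Each such draw adds an error of magnitude $11>|s|$, always with the same sign. The phase therefore ends at the next check. If the first such draw lies in period $m$, then $m\le X$, so the phase length satisfies $1+X\le\ell\le2X$.

The mean of $X$ is $10$ when $s=-1$, and $10/9$ when $s=10$. A phase moves the iterate by $-\eta s\ell$, and

$$\mathbb E[-s\ell]\ge0.9\cdot11-0.1\cdot10\cdot\tfrac{20}9>0.$$

By the strong law of large numbers, the partial sums of $-s\ell$ have an almost surely finite minimum, whose distribution does not depend on $\eta$. The iterate is monotone within each phase. Hence the probability that $x_k\ge1$ for all $k$ tends to 1 as $\eta\to0$. On that event, $F'(x_k)=1/10$ for all $k$. □

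The right side of (1) tends to zero for $\eta=T^{-1/2}$, and Theorem 1 of [1] places no condition on the detector. When errors are discarded as in Sec. II-A, that bound therefore cannot hold in the stated generality. Corollary 1(c) recovers an $O(T^{-1/2})$ rate for unbiased gradients by adding momentum.

## VII. Conclusion

Verified progress can pay for the unchecked steps that follow it. For smooth losses, exact gradients and power schedules, this gives guarded FedSU the tight rate $\Theta(1/T+N^{-3/2})$, against $\Theta(1/N)$ for the unguarded method. With client momentum, the upper bound extends to gradients of bounded variance, for the gradient norm truncated at the target accuracy. Our analysis assumes a constant step size and full participation. Theorem 2 concerns fixed schedules and the two guards defined here, and does not cover rules that adapt the periods to other global signals.
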